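# On the Sharp Sample Complexity of Deep Residual Networks with Dead-Zone Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for residual networks (ResNets) in the deep-layer limit typically grow exponentially with the terminal time $T$, and say little about the activation function beyond its Lipschitz constant. We determine the true dependence on both when the weights are bounded only in spectral norm and the widths are unrestricted. For ReLU the sample complexity is then infinite. We prove that it is finite, uniformly in the depth, for every monotone 1-Lipschitz activation that vanishes on an interval $[-\lambda,\lambda]$. For soft-thresholding and related activations we compute its logarithm up to a factor $1+o(1)$ as $T\to\infty$ and $\lambda\to0$. One variational formula covers discrete and continuous time. In continuous time the logarithm is asymptotic to $1.810\ldots T^2$ if $\log(1/\lambda)\ll T$, and to $3.017\ldots T\log(1/\lambda)$ if $\log(1/\lambda)\gg T$. Thus a dimension-free bound exists, but none of the form $e^{O(T)}/\sqrt S$ does, where $S$ is the sample size. The main tool is an asymptotically sharp contraction inequality in Schatten norms.

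## 1. Introduction

Modern neural networks are very wide and very deep, so a theory of their generalization should count neither neurons nor layers. Norm-based bounds pursue this aim by measuring the size of the weights. The spectral norm is the natural measure for Euclidean stability, since it controls the Lipschitz constant of each layer.

Most norm-based bounds need more than the spectral norm. They also involve $(2,1)$-norms [2] or Frobenius norms [8, 12, 15]. Vardi, Shamir and Srebro [18] showed that this is unavoidable for ReLU: one spectrally bounded hidden layer can shatter arbitrarily many points with a fixed margin. They also proved that spectral bounds suffice for one hidden layer when the activation has an absolutely convergent power series, and at fixed depth for power activations.

ResNets can be viewed as discretized dynamical systems [5, 6, 9], and one then wants bounds that survive the deep-layer limit. E, Ma and Wang [7] obtained depth-free estimates from a weighted path norm. Marion [13], Bleistein and Guilloux [3], and Hanson and Raginsky [10] treated continuous-time models. Huang, Sun and Wu [11] proved compatible bounds of order $e^{O(T)}/\sqrt S$ in discrete and continuous time, for weights bounded in the $\ell^\infty$ operator norm.

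The paper [11], which is our starting point, also asks what the shape of the activation contributes. Extending an inequality of Shultzman, Azar, Rodrigues and Eldar [16], it attaches a non-positive correction to activations with a *dead zone*, that is, an interval around the origin on which they vanish. Its experiments suggest a real benefit. However, the correction contains an unspecified constant that is allowed to be zero, and the authors note that it gives no explicit rule for the thresholds.

These works leave open how much a dead zone is worth, whether $e^{O(T)}$ is the right dependence on time, and whether discrete and continuous networks need the same amount of data. We answer all three questions for spectrally bounded ResNets. Our contributions are the following.

(i) We prove a dimension-free contraction inequality for dead-zone activations acting entrywise on matrices. Its constant is a hyperbolic cosine, reflects both the dead zone and the monotonicity, and is asymptotically optimal.

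(ii) We deduce generalization bounds that are independent of the depth, the widths and the input dimension. They need no regularity of the weights in time. The sample order is $S^{-1/2+o(1)}$.

(iii) Our main result is a lower bound that matches the upper bound, including the leading constant in the exponent, at every step size $\tau\le1$ and in continuous time.

Section 2 sets up the problem and Section 3 states the results. Section 4 and the appendices contain the proofs. Section 5 concludes.

## 2. Notations and problem formulation

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The Schatten norm $\|\cdot\|_q$ is the $\ell^q$ norm of the singular values, so $\|\cdot\|_2$ is the Frobenius norm. The entrywise product is $\odot$, and $\mathbf 1$ is the all-ones vector. Scalar functions act entrywise. Soft-thresholding is $\mathrm{ST}_\lambda(z)=\operatorname{sign}(z)(|z|-\lambda)_+$. The letters $c,C$ denote positive absolute constants that may change from line to line.

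### 2.2. Residual networks and their dynamical system model

Let $T\ge1$, let $L\ge T$ be an integer, and put $\tau=T/L$. We use the architecture of [11]:

$$
x^0=\psi(Ud+a),\qquad x^{l+1}=x^l+\tau\big[W_l\psi(V_lx^l+b_l)+c_l\big],\quad 0\le l<L. \tag{2.1}
$$

The input $d$ lies in $\mathbb R^{n_d}$, the state lies in $\mathbb R^n$, and each block has $m$ neurons. The continuous-time network is

$$
x(0)=\psi(Ud+a),\qquad \dot x(t)=W(t)\psi\big(V(t)x(t)+b(t)\big)+c(t),\quad 0\le t\le T, \tag{2.2}
$$

with measurable parameters. We refer to (2.2) as the case $L=\infty$, $\tau=0$. The prediction is $f(d)=\langle u,x^L\rangle$ or $f(d)=\langle u,x(T)\rangle$. Let $\mathcal F_L$ be the set of predictors whose parameters satisfy $(A_2)$ below.

### 2.3. The generalization problems

Let $(d_i,g_i)$, $1\le i\le S$, be independent samples from a distribution $\mathfrak D$. For a loss $\ell$, put

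$$
GE(f)=\mathbb E_{\mathfrak D}\,\ell(f(d),g)-\frac1S\sum_{i=1}^S\ell(f(d_i),g_i),\qquad 
\Delta_L(S)=\sup\ \mathbb E\sup_{f\in\mathcal F_L}GE(f).
$$

The outer supremum is over all dimensions $n_d,n,m$ and all $\mathfrak D,\ell$ satisfying the assumptions below. The *sample complexity* $S_L(\epsilon)$ is the least $S_0$ such that $\Delta_L(S)\le\epsilon$ for all $S\ge S_0$.

With independent uniform signs $\xi_i$, the Rademacher complexity is $\mathscr R(\mathcal F)=S^{-1}\mathbb E\sup_f\sum_i\xi_if(d_i)$. We use two standard facts [14, Chapter 26]. First, for 1-Lipschitz losses, $\Delta_L(S)$ is at most twice the supremum of $\mathscr R(\mathcal F_L)$ over dimensions and samples. Second, $\mathbb E\max_{v\in\mathcal N}\langle\xi,v\rangle\le\sqrt{2\log\#\mathcal N}\,\max_{v\in\mathcal N}|v|$ for every finite set $\mathcal N$ (Massart's lemma).

## 3. Main results

**Definition 3.1.** For $0<\lambda\le1$, let $\mathscr A_\lambda$ be the set of nondecreasing 1-Lipschitz functions that vanish on $[-\lambda,\lambda]$. A function $\psi\in\mathscr A_\lambda$ is *of threshold type* if $\psi(z)=z-\lambda$ for $z\ge\lambda$.

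The set $\mathscr A_\lambda$ consists of the 1-Lipschitz activations of [11] whose two thresholds are at least $\lambda$. Soft-thresholding, the thresholded ReLU $(z-\lambda)_+$, and their leaky and exponential variants are of threshold type.

**Proposition 3.2 (Contraction inequality).** Let $\psi\in\mathscr A_\lambda$, $2<q<\infty$ and $\theta=1-2/q$. If $A,A'$ are real matrices of the same size whose rows have norm at most $R$, where $R\ge\lambda$, then

$$
\|\psi(A)-\psi(A')\|_q\le\cosh\Big(\theta\log\frac{9R}{\lambda}+2\sqrt\theta\Big)\,\|A-A'\|_q. \tag{3.1}
$$

The proof is in Section 4.1. Ordinary interpolation gives an exponential in place of the hyperbolic cosine. Since the inequality is applied at every layer, that loss would change the leading constant in our main theorem. The following example, verified in Appendix A, shows that the hyperbolic cosine is the right function.

**Example 3.3.** Let $\psi$ be of threshold type and fix $\sigma>0$. There is a sequence of pairs $A,A'$ with $R/\lambda\to\infty$ and $\theta\log(R/\lambda)=\sigma$ along which the ratio of the two norms in (3.1) tends to $\cosh\sigma$.

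We make the following assumptions.

- $(A_1)$ The inputs satisfy $|d|\le1$.
- $(A_2)$ All weight matrices have spectral norm at most one. All biases and the vector $u$ have Euclidean norm at most one.
- $(A_3)$ The activation belongs to $\mathscr A_\lambda$.
- $(A_4)$ The loss is 1-Lipschitz in its first argument, and $\ell(0,g)$ is integrable.

Put $\omega=\log(1/\lambda)$ and $\Lambda=T+\omega$. Let $h_\tau(y)=\tau^{-1}\log(1+\tau y)$, with $h_0(y)=y$, and define

$$
\Phi_\tau(\theta)=\int_0^Th_\tau\Big(\cosh\big(\theta\,[\omega+h_\tau(1)t]\big)\Big)dt,\qquad
\mathcal E_\tau(\epsilon)=\inf_{\theta>0}\frac2\theta\Big(\Phi_\tau(\theta)+\log\frac1\epsilon\Big). \tag{3.2}
$$

**Theorem 3.4 (Generalization bound in discrete and continuous time).** Assume $(A_1)$–$(A_4)$. Let $T\le L\le\infty$, $0<\theta<1$ and $0<\epsilon\le1$. Then $\Delta_L(S)\le\epsilon$ whenever

$$
\frac S{\log2S}\ge\Big(\frac{e^T}{\lambda\epsilon}\Big)^{C}\exp\Big(\frac2\theta\Big[e^{6\sqrt\theta}\,\Phi_\tau(\theta)+\log\frac{80T}\epsilon\Big]\Big).
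$$

**Theorem 3.5 (Sharp sample complexity).** For every $\eta>0$ there are $T_0$ and $\lambda_0>0$ with the following property. Assume $(A_1)$–$(A_4)$, with $\psi$ of threshold type, $T\ge T_0$ and $\lambda\le\lambda_0$. Then, for all $T\le L\le\infty$ and $e^{-T/2}\le\epsilon\le1$,

$$
(1-\eta)\,\mathcal E_\tau(\epsilon)\le\log S_L(\epsilon)\le(1+\eta)\,\mathcal E_\tau(\epsilon).
$$

The upper bound holds for every $\lambda\le1$ and every $\psi\in\mathscr A_\lambda$. Both bounds remain true if $\Delta_L(S)$ is replaced by the minimax expected excess risk relative to $\mathcal F_L$, where all learning rules are allowed.

These theorems are proved in Sections 4.2 and 4.3. No relation between $T$ and $\lambda$ is required.

**Corollary 3.6.** Assume $(A_1)$–$(A_4)$, let $\psi$ be of threshold type, fix $\epsilon\in(0,1]$, and let $T\to\infty$.

(a) If $\lambda\to0$ and $\omega/T\to0$, then
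$$\frac{\log S_\infty(\epsilon)}{T^2}\to\min_{\sigma>0}\frac{2\sinh\sigma}{\sigma^2}=1.810\ldots$$

(b) If $\omega/T\to\infty$, then
$$\frac{\log S_\infty(\epsilon)}{T\log(1/\lambda)}\to\min_{\sigma>0}\frac{2\cosh\sigma}{\sigma}=3.017\ldots$$

(c) For each fixed $\lambda<1/2$ and all large $T$, we have $cT^2\le\log S_L(\epsilon)\le CT^2$ for all $T\le L\le\infty$.

For fixed $T$ and $\lambda$, the classical sample exponent $1/2$ is retained. The proof is in Appendix B.

**Theorem 3.7 (Sample order).** Under $(A_1)$–$(A_4)$ there is $K=K(T,\lambda)$ such that, for all $S\ge1$ and $T\le L\le\infty$,
$$\Delta_L(S)\le S^{-1/2}\exp\big(K(\log3S)^{2/3}\big).$$

**Remark 3.8 (Compatibility).** For fixed $T$, the worst-case gaps themselves converge in the deep-layer limit (Lemma 4.1). For large $T$, Lemma 4.2 gives $c\tau\le1-\mathcal E_\tau/\mathcal E_0\le C\tau$. So in the regime of Theorem 3.5, discrete and continuous networks have the same log sample complexity to leading order exactly when $L/T\to\infty$.

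**Remark 3.9 (Comparison with earlier bounds).**

(i) The bounds of [11] use the $\ell^\infty$ operator norm, which appears in their exponent and can equal $\sqrt n$ under $(A_2)$. Their correction term leaves the leading term independent of the thresholds. Under $(A_2)$ the dead zone makes the sample complexity finite, and (3.2) gives its exact effect on the exponent.

(ii) The bounds of [2, 8, 12, 13, 15] depend on dimensions or on additional norms that $(A_2)$ does not control. Every $f\in\mathcal F_L$ is $e^T$-Lipschitz. By Corollary 3.6, removing those dependencies necessarily costs a quasi-polynomial function of this Lipschitz bound.

(iii) The positive results of [18] concern analytic activations and fixed depth. A nonzero activation with a dead zone is not analytic. Our lower bound builds on the observation in [18] that an entrywise nonlinearity can greatly increase the spectral norm of a sign matrix.

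## 4. Proofs

### 4.1. Proof of Proposition 3.2

We use Schur's classical bound

$$
\|M\odot X\|\le\big(\max_i|M_{i,:}|\big)\big(\max_j|X_{:,j}|\big). \tag{4.1}
$$

It follows by summing $|\sum_jM_{ij}X_{ij}v_j|^2\le|M_{i,:}|^2\sum_j|X_{ij}|^2|v_j|^2$ over $i$. The argument below follows the Riesz–Thorin method, with the logarithm of the modulus replaced by the Green function of a segment. It is related to the Duffin–Schaeffer bound for real entire functions of exponential type [4, Chapter 6].

*Step 1: a multiplier.* Write $\psi(A)-\psi(A')=M\odot(A-A')$, where $M$ contains the difference quotients of $\psi$ and $0/0=0$. Then $0\le M_{ij}\le1$. Each row of $M$ has at most $2R^2/\lambda^2$ nonzero entries, and hence norm at most $\kappa=\sqrt2R/\lambda$. Put $\sigma=\theta\log(6\kappa)+2\sqrt\theta$. By duality it suffices to show that

$$\Big|\sum_{i,j}M_{ij}X_{ij}Y_{ij}\Big|\le\cosh\sigma$$

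for real $X,Y$ with $\|X\|_q=\|Y\|_{q'}=1$, where $1/q+1/q'=1$.

*Step 2: analytic families.* Define $X(z)$ by raising the nonzero singular values of $X$ to the power $q(1-z)/2$. Define $Y(z)$ likewise, with the power $q'(1+z)/2$. Then $X(\theta)=X$ and $Y(\theta)=Y$. The functions

$$F(z)=\sum_{i,j}M_{ij}X_{ij}(z)Y_{ij}(z),\qquad G(z)=\sum_{i,j}X_{ij}(z)Y_{ij}(z)$$

are entire and bounded on vertical strips. For $\operatorname{Re}z=x\in[-1,1]$ we have $\|X(z)\|_{2/(1-x)}=\|Y(z)\|_{2/(1+x)}=1$. Hölder's inequality gives $|G|\le1$ on this strip, and (4.1) gives $|F|\le\kappa$ on $\operatorname{Re}z=1$. On the imaginary axis, $0\le M_{ij}\le1$ gives

$$|F|+|G-F|\le\sum_{i,j}|X_{ij}(z)||Y_{ij}(z)|\le1.$$

Let $\alpha=G(0)\in[-1,1]$ and $\beta=\sqrt{1-\alpha^2}$. Cauchy's estimate gives $|G'(iy)|\le1$. So the function $D(z)=|F(z)|+|F(z)-\alpha|$ satisfies

$$D(iy)\le1+|y|,\qquad D(1+iy)\le3\kappa.$$

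*Step 3: the maximum principle.* Let $H=D+\sqrt{D^2-\alpha^2}$. Then $\log H$ is subharmonic. For $\alpha\ne0$ it equals $\log|\alpha|$ plus the Green function of the complement of the segment $[0,\alpha]$, with pole at infinity, composed with $F$. For $\alpha=0$ it equals $\log(4|F|)$. Since $\operatorname{arccosh}(1+|y|)\le\sqrt{2|y|}$,

$$H(iy)\le\beta+1+|y|+\sqrt{2|y|+y^2}\le(1+\beta)e^{\sqrt{2|y|}},\qquad H(1+iy)\le6\kappa.$$

Also $\operatorname{Re}(2\sqrt{iy})=\sqrt{2|y|}$. Therefore

$$\log H(z)-\log(1+\beta)-\operatorname{Re}\big(z\log(6\kappa)+2\sqrt z\big)$$

is subharmonic and bounded above on $0<\operatorname{Re}z<1$, and is non-positive on the boundary. The Phragmén–Lindelöf principle yields $H(\theta)\le(1+\beta)e^\sigma$.

We have $D=(H+\alpha^2/H)/2$, and this expression increases with $H\ge|\alpha|$. Hence $D(\theta)\le\cosh\sigma+\beta\sinh\sigma$. By the Cauchy–Schwarz inequality,

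$$2|F(\theta)|\le D(\theta)+|\alpha|\le\cosh\sigma+\sqrt{\beta^2+\alpha^2}\,\sqrt{\sinh^2\sigma+1}=2\cosh\sigma.\qquad\square$$

### 4.2. Proof of Theorem 3.4

Each residual vector field is 1-Lipschitz and has norm at most $|x|+2$ at $x$. With $\rho_l=(1+\tau)^l$, this gives

$$
|x^l|+2\le4\rho_l,\qquad|x(t)|+2\le4e^t. \tag{4.2}
$$

We first compare the two time settings by the standard randomized Euler scheme.

**Lemma 4.1.** Let $L<\infty$. Every member of $\mathcal F_L$ is uniformly within $e^{CT}/L$ of a member of $\mathcal F_\infty$. Moreover, $|\Delta_L(S)-\Delta_\infty(S)|\le e^{CT}/\sqrt L$ for every $S$.

*Proof.* Let $v_t$ be the vector field in (2.2) and $t_l=l\tau$. Choose $s_l$ independently and uniformly in $[t_l,t_{l+1})$, and use the parameters at time $s_l$ in layer $l$ of (2.1). For a fixed input,

$$x(t_{l+1})=x(t_l)+\tau v_{s_l}(x(t_l))+M_l+r_l,\qquad M_l=\int_{t_l}^{t_{l+1}}v_t(x(t_l))\,dt-\tau v_{s_l}(x(t_l)).$$

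The $M_l$ are independent and centered, with $|M_l|\le8e^T\tau$, and $|r_l|\le2e^T\tau^2$. So the root mean square error $\delta_l$ between $x(t_l)$ and $x^l$ satisfies

$$\delta_l\le\tau\sum_{i<l}\delta_i+8e^T\tau\sqrt L+2e^TT\tau.$$

Grönwall's inequality gives $\delta_L\le e^{CT}/\sqrt L$. Integrate over the input with respect to the sum of $\mathfrak D$ and the empirical distribution. Some choice of the $s_l$ then changes $GE$ by at most $e^{CT}/\sqrt L$.

Conversely, extend the parameters of a discrete network to piecewise constant functions of time. Then $M_l=0$, and the same calculation gives the uniform error $e^{CT}/L$. $\square$

*Proof of Theorem 3.4.* Let $L$ be finite for now. Fix the sample and a number $0<\gamma\le1$. We encode each neuron with a precision that depends on how many sample points activate it. The encoding errors are small in spectral norm, and Proposition 3.2 controls their growth.

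*Step 1: an approximate trajectory.* Let $Z$ have rows $d_i^\top$, and let $X_l$ have the corresponding states $x^l$ as rows. We construct matrices $G_{-1},\dots,G_{L-1}$ successively and set

$$A_{-1}=ZU^\top+\mathbf 1a^\top,\qquad\tilde X_0=G_{-1},$$
$$A_l=\tilde X_lV_l^\top+\mathbf 1b_l^\top,\qquad\tilde X_{l+1}=\tilde X_l+\tau(G_lW_l^\top+\mathbf 1c_l^\top).$$

Each entry of $G_l$ will lie between zero and the corresponding entry of $\psi(A_l)$. So (4.2) also holds for the rows of $\tilde X_l$, and the rows of $A_l$ have norm at most $4\rho_l$, where $\rho_{-1}=1$.

Let $B_{-1}=[Z,\mathbf 1]$. For $l\ge0$, let $B_l$ be the matrix

$$[Z,\ \mathbf 1,\ G_{-1},\ \sqrt\tau G_0,\ \dots,\ \sqrt\tau G_{l-1}]$$

with its zero columns deleted. Its rows have norm at most $R_1=5\sqrt Te^T$. Expanding the recursion shows that every column of $A_l$ has the form $B_lv$ with $|v|^2\le1+T+(1+T)^2\le9T^2$. The vector $\tilde X_Lu$ has the same form, with $l=L$.

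*Step 2: encoding a column.* We use the perceptron argument for covering numbers, as in Zhang [19]. Given $B=B_l$, $v$ and a tolerance $\kappa$, start from $\tilde v=0$. While some row satisfies $|\langle B_{i,:},v-\tilde v\rangle|>\kappa$, add $\pm\kappa B_{i,:}/R_1^2$ to $\tilde v$, with the sign of that inner product. Each step lowers $|v-\tilde v|^2$ by at least $\kappa^2/R_1^2$, so there are at most $e^{CT}/\kappa^2$ steps. At the end, each entry of $\mathrm{ST}_\kappa(B\tilde v)$ lies between zero and the corresponding entry of $Bv$, and within $2\kappa$ of it.

Suppose that column $j$ of $A_l$ has $m_j$ entries outside $[-\lambda,\lambda]$. If $m_j=0$, let column $j$ of $G_l$ be zero. Otherwise run the procedure with

$$\kappa_j=\tfrac12\lambda\gamma\sqrt{S/m_j}$$

and take $\psi(\mathrm{ST}_{\kappa_j}(B_l\tilde v))$ as that column. A column that requires no steps is zero. Since $\sum_jm_j\le S(4\rho_l/\lambda)^2$, the whole layer uses at most $e^{C\Lambda}\gamma^{-2}$ steps, whatever its width. Finally, encode $\tilde X_Lu$ with tolerance $\gamma$. This gives a vector in $[-4e^T,4e^T]^S$ that differs from $\tilde X_Lu$ by at most $2\gamma$ in each entry.

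For each step, record the row, the sign and $m_j$. Add markers for the end of each nonempty column record and the end of each layer. The result is a word of length at most $e^{C\Lambda}L\gamma^{-2}$ over an alphabet of size $CS^2$. Together with $Z$, it determines all the $B_l$ in turn, and then the final vector. Thus the final vectors form a set $\mathcal N$ with

$$
\log\#\mathcal N\le e^{C\Lambda}L\gamma^{-2}\log2S. \tag{4.3}
$$

*Step 3: propagating the errors.* Let $E_l=\psi(A_l)-G_l$. Its columns have norm at most $2\kappa_j\sqrt{m_j}=\lambda\gamma\sqrt S$. Its rows have at most $(4\rho_l/\lambda)^2$ nonzero entries. Applying (4.1) with the indicator matrix of its support gives $\|E_l\|\le4\rho_l\gamma\sqrt S$. Also $\|E_l\|_2\le4\rho_l\sqrt S$. For $q=2/(1-\theta)$ it follows that

$$\|E_l\|_q\le\|E_l\|_2^{1-\theta}\|E_l\|^\theta\le4\rho_l\gamma^\theta\sqrt S.$$

Put $\delta_l=\|X_l-\tilde X_l\|_q/\sqrt S$ and $\sigma_l=\theta(\omega+\log\rho_l)+6\sqrt\theta$. Proposition 3.2 with $R=4\rho_l$ gives

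$$\delta_0\le4\gamma^\theta,\qquad\delta_{l+1}\le(1+\tau\cosh\sigma_l)\,\delta_l+4\tau\rho_l\gamma^\theta.$$

The products $\Pi_l=\prod_{i<l}(1+\tau\cosh\sigma_i)$ satisfy $\Pi_l\ge\rho_l$. Hence $\delta_L\le4(1+T)\Pi_L\gamma^\theta$.

We have $\cosh(x+y)\le e^y\cosh x$ for $y\ge0$, and $h_\tau(ky)\le kh_\tau(y)$ for $k\ge1$. The integrand in (3.2) is increasing, and $\log\rho_l=h_\tau(1)\,l\tau$. Therefore $\log\Pi_L\le e^{6\sqrt\theta}\Phi_\tau(\theta)$.

For every sign vector $\xi$ we have $S^{-1}|\langle\xi,(X_L-\tilde X_L)u\rangle|\le\delta_L$. Massart's lemma and (4.3) now give

$$
\Delta_L(S)\le\frac{e^{C\Lambda}}\gamma\sqrt{\frac{L\log2S}S}+20T\gamma^\theta\exp\big(e^{6\sqrt\theta}\Phi_\tau(\theta)\big). \tag{4.4}
$$

*Step 4: removing the depth.* Let $L\le\infty$ be arbitrary. By Lemma 4.1, replacing $L$ by $L'=\min\{L,\lceil e^{CT}\epsilon^{-2}\rceil\}$ changes $\Delta_L(S)$ by at most $\epsilon/2$. It does not increase $\Phi_\tau$, because $h_\tau(y)$ decreases in $\tau$ and increases in $y$. Choose $\gamma$ so that the last term of (4.4), with the original $\tau$, equals $\epsilon/4$. The hypothesis on $S$ makes the first term, with $L'$ in place of $L$, at most $\epsilon/4$. $\square$

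### 4.3. Proof of Theorem 3.5

Throughout this subsection, $E=\log(1/\epsilon)\in[0,T/2]$, $\Phi=\Phi_\tau$ and $\mathcal E_\tau=\mathcal E_\tau(\epsilon)$. Note that $\Phi\ge T\log2$.

**Lemma 4.2.** There is an absolute constant $C_0\ge2$ such that the infimum in (3.2) is attained at some $\theta_*\le C_0/\Lambda$, and $\Phi(\theta_*)-\theta_*\Phi'(\theta_*)=-E$. Moreover,

$$cT\Lambda\le\mathcal E_\tau\le CT\Lambda,\qquad c\tau\le1-\mathcal E_\tau/\mathcal E_0\le C\tau.$$

*Proof.* The function $\varphi_\tau(\sigma)=h_\tau(\cosh\sigma)$ is convex. So $\varphi_\tau-\sigma\varphi_\tau'$ decreases on $[0,\infty)$. It starts at $h_\tau(1)\in[\log2,1]$ and tends to $\tau^{-1}\log(\tau/2)\le-\log2$, or to $-\infty$ if $\tau=0$. By compactness in $\tau\in[0,1]$, there is an absolute $\sigma_0\ge1$ beyond which it is below $-0.6$.

Put $C_0=30\sigma_0$. For $t\ge T/20$ we have $\omega+h_\tau(1)t\ge\Lambda/30$. So at $\theta=C_0/\Lambda$,

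$$\Phi-\theta\Phi'\le0.05\,T-0.57\,T<-E.$$

The derivative of $(\Phi+E)/\theta$ is $-(\Phi-\theta\Phi'+E)/\theta^2$. This proves the first assertion.

The bounds on $\mathcal E_\tau$ follow from $\varphi_\tau(\sigma)\ge\log(1+\cosh\sigma)\ge\sigma/2$ and from the choice $\theta=1/\Lambda$. For the last assertion, use $(1-C\tau)y\le h_\tau(y)\le(1-\tau/4)y$ for $1\le y\le\cosh C_0$. This gives $(1-C\tau)\Phi_0\le\Phi_\tau\le(1-\tau/4)\Phi_0$ on $[0,C_0/\Lambda]$, and $E\le\Phi_0/2$. $\square$

*Proof of the upper bound.* Apply Theorem 3.4 with $\theta=\theta_*\le C_0/T$. Since $\Phi\ge T\log2$ and $\Lambda+E\le C\mathcal E_\tau/T$, we obtain $\log S_L(\epsilon)\le(1+CT^{-1/2})\mathcal E_\tau$ for large $T$. The minimax excess risk is at most $\Delta_L(S)$, by empirical risk minimization. $\square$

*Proof of the lower bound.* We place the inputs at the leaves of a tree and move their labels towards the root. At a high node, a single coordinate reads the labels of all the leaves below it.

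Let $L$ be finite. Fix a small $\eta>0$, assume $\lambda\le\eta^2/8$, and take $T$ large in terms of $\eta$. We prove the bound with the factor $1-C\sqrt\eta$, which suffices.

*Step 1: the inputs.* Set

$$r=\lceil e^{\eta^2\Lambda}\rceil,\qquad J=\lceil10\,T\eta^{-2}\cosh C_0\rceil,\qquad k=\lceil\eta^4(2J+1)\rceil\le C\eta^2T.$$

For a word $w\in\{1,\dots,r\}^J$ and a level $-J\le j\le J$, the *node* of $w$ at level $j$ is the pair consisting of $j$ and the word $w$ with its first $\max\{j,0\}$ letters deleted. A node at level $j+p$ has at most $r^p$ descendants at level $j$. A node at level $j\ge0$ belongs to exactly $r^j$ words.

Take a Euclidean space with an orthonormal basis indexed by the nodes. Let $e_j(w)$ be the basis vector of the node of $w$ at level $j$. The input and state spaces consist of two copies of this space, called the *gate* and the *signal*. Call the levels $-J,-J+k,-J+2k,\dots$ *seeds*. There are at most $\eta^{-4}+1$ seeds, so the inputs

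$$d_w=\frac{\eta^2}2\Big(\sum_{j\text{ seed}}e_j(w),\ e_0(w)\Big)$$

have norm at most one.

For a set $I$ of words, let $U$ be the coordinate projection that deletes the signal coordinates $e_0(w)$ with $w\notin I$. No other parameter depends on $I$. All biases are zero, and hidden layers are padded with zeros to a common width. The state produced by $d_w$ will always have the form

$$
\Big(\sum_j\mu_je_j(w),\ \ 1_I(w)\sum_jy_je_j(w)\Big),
$$

with $\mu_j,y_j\ge0$ independent of $w$ and $I$. Initially $y_0$ and the $\mu_j$ at the seeds equal $\eta^2/2-\lambda$, and the other amplitudes vanish.

*Step 2: preparing the gate.* For $\lceil\eta T/(2\tau)\rceil$ layers, let $V=W$ be the projection onto the gate. Each layer multiplies $\mu_j-\lambda$ by $1+\tau$ at every seed. The seed amplitudes become at least $(\eta^2/4)2^{\eta T/2}$.

We next show how an amplitude $\mu_j=\mu\ge4\lambda r$ produces an amplitude $\mu_{j+1}\ge\mu/8$ in time at most 2. Choose a power of two $N$ with $\mu/4<\lambda N\le\mu/2$. A Walsh–Hadamard matrix supplies $N-1\ge r$ mutually orthogonal sign vectors $\chi\in\{\pm1\}^N$, all orthogonal to $\mathbf 1$. The vectors

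$$\zeta=\chi\otimes\mathbf 1+\mathbf 1\otimes\chi+\chi\otimes\chi$$

are mutually orthogonal and have norm $\sqrt3N$. A quarter of their entries equal $3$ and the rest equal $-1$.

Give each node at level $j+1$ a block of $N^2$ neurons, and assign distinct vectors $\zeta$ to its children. Let $V$ send the gate basis vector of a child to $(\lambda/\mu)\zeta$ in that block. Let $W$ sum the block, with weights $1/N$, into the gate coordinate of the parent. Both matrices have norm at most one. Since $\psi(3\lambda)=2\lambda$ and $\psi(-\lambda)=0$, each layer adds $\tau\lambda N/2\ge\tau\mu/8$ to $\mu_{j+1}$ and changes nothing else. We use $\lceil1/\tau\rceil$ such layers.

Run this operation from all seeds in parallel, for $k-1$ rounds, until every level is filled. All the amplitudes produced are at least

$$(\eta^2/4)\,2^{\eta T/2}\,8^{-k}\ge e^{\eta T/4}\ge\max\{1,4\lambda r\},$$

where we used $\lambda r\le e^{2\eta^2T}$. So every round is admissible. The total time used is at most $\eta T/2+1+2k\le\eta T$. Now $\mu_j\ge1$ for all $j$, and the signal is unchanged.

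*Step 3: moving the signal.* Renumber the remaining layers as $l=0,\dots,L_1-1$. Put $\tau'=(1-2\eta)\tau$ and $\nu_l=(1+\tau')^l$. We maintain the bounds

$$
\mu_j\ge\nu_l,\qquad0\le y_j\le\eta\nu_l/2 \tag{4.5}
$$

before layer $l$. Let $N=N_l\ge2$ be the power of two with $\eta\nu_l/\sqrt2<\lambda\sqrt N\le\eta\nu_l$. Let $p=p_l\ge0$ be the largest integer with $r^p<N$.

Give each node at a level $\ge-J+p$ a block of $N$ neurons. Assign distinct sign vectors $\chi$, as in Step 2, to its descendants $p$ levels below. Define two maps into these neurons:

- $P$ sends the basis vector of a node to $\chi/\sqrt N$ in the block of its ancestor $p$ levels above;
- $Q$ sends the basis vector of a node to $\mathbf 1/\sqrt N$ in its own block.

Either map is zero when the required block does not exist. Both are partial isometries, and $P^\top Q=0$.

Let $c_+,c_-\ge0$ satisfy $c_+^2+c_-^2=1$. The new neurons receive the signal through $(1-2\eta)(c_+P+c_-Q)$. They receive the gate through

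$$\tfrac12\lambda\sqrt N\,(P+Q)\operatorname{diag}(1/\mu_j),$$

which has norm at most $\eta$. They write to the signal through $(c_-P+c_+Q)^\top$. A separate set of neurons receives $1-\eta$ times the gate and writes back to it by the identity. Thus $V$ is a block diagonal matrix of norm at most $1-\eta$ plus a matrix of norm at most $\eta$. Also $\|W\|\le1$.

The gate amplitudes become $\mu_j+\tau((1-\eta)\mu_j-\lambda)\ge(1+\tau')\mu_j$. Among the new blocks, only those at the nodes of $w$ receive a nonzero input. In the block at level $j+p$, this input is

$$\frac\lambda2(\chi+\mathbf 1)+\frac{(1-2\eta)1_I(w)}{\sqrt N}\big(c_+y_j\chi+c_-y_{j+p}\mathbf 1\big).$$

Where $\chi=1$, it is at least $\lambda$. Where $\chi=-1$, it lies in $[-\lambda,\lambda]$ by (4.5). So the output of the block is exactly

$$\tfrac12(1-2\eta)1_I(w)\,(c_+y_j+c_-y_{j+p})\,\big(Pe_j(w)+Qe_{j+p}(w)\big).$$

The form of the state is preserved, and for $|j|\le J-p$ the signal amplitudes obey

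$$
y_j\ \mapsto\ y_j+\frac{\tau'}2\big(c_+^2\,y_{j-p}+2c_+c_-\,y_j+c_-^2\,y_{j+p}\big). \tag{4.6}
$$

At the other levels, some of the nonnegative contributions are absent. Since $(c_++c_-)^2\le2$, the bounds (4.5) hold at the next layer.

*Step 4: how far the signal travels.* Put $z_l=\frac12p_l\log r\le\Lambda$. For $0<\theta\le C_0/\Lambda$, choose in layer $l$

$$\sigma_l=\theta z_l,\qquad c_\pm^2=\frac{e^{\pm\sigma_l}}{2\cosh\sigma_l}.$$

The recursion (4.6) is a sum over walks. The steps $\pm p_l$ have weights $\pi_l(\pm1)=\tau'c_\pm^2/2$, and the step $0$ has weight $\pi_l(0)=1+\tau'c_+c_-$. Direct calculation gives

$$\sum_{s=-1}^1\pi_l(s)e^{s\sigma_l}=1+\tau'\cosh\sigma_l,\qquad\sum_{s=-1}^1s\,\pi_l(s)e^{s\sigma_l}=\tau'\sinh\sigma_l.$$

We apply Cramér's change of measure. Let $s_l\in\{-1,0,1\}$ be independent, with probabilities proportional to $\pi_l(s)e^{s\sigma_l}$, and put

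$$\Psi(\theta)=\sum_l\log\big(1+\tau'\cosh(\theta z_l)\big).$$

The sum $\sum_ls_lz_l$ has mean $\Psi'(\theta)$. Since $\mathbb P(s_l\ne0)\le\tau\cosh C_0$, its variance is at most $CT\Lambda^2$. By the Markov and Chebyshev inequalities, with probability at least $1/2$,

$$\sum_l|s_l|\le4T\cosh C_0\qquad\text{and}\qquad\Big|\sum_ls_lz_l-\Psi'(\theta)\Big|\le C\sqrt T\Lambda.$$

As $p_l\le2\eta^{-2}$, the first condition keeps the walk with steps $s_lp_l$ in the range where (4.6) holds. Some endpoint $j$ is reached under both conditions with probability at least $1/(4J+2)$. The weight of a walk from $0$ to $j$ is its probability times $\exp(\Psi(\theta)-\frac12\theta j\log r)$. So the final amplitude at this level satisfies

$$
y_j\ge\frac{\eta^2}{4(4J+2)}\exp\big(\Psi(\theta)-\theta\Psi'(\theta)-C\sqrt T\big),\qquad j\log r\ge2\Psi'(\theta)-C\sqrt T\Lambda. \tag{4.7}
$$

By the choice of $N_l$ and $p_l$, we have $|z_l-\omega-h_\tau(1)t|\le C\eta\Lambda$ for $t\in[l\tau,(l+1)\tau]$. Also $0\le T-L_1\tau\le\eta T$, and

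$$\Psi(\theta)=\sum_l\tau\,h_\tau\big((1-2\eta)\cosh(\theta z_l)\big).$$

The arguments of $\cosh$ are at most $C_0$. On the resulting range, $h_\tau$ and its first two derivatives are bounded uniformly in $\tau$. Comparison with (3.2) gives

$$
|\Psi(\theta)-\Phi(\theta)|\le C\eta T,\qquad|\Psi'(\theta)-\Phi'(\theta)|\le C\eta T\Lambda. \tag{4.8}
$$

By Lemma 4.2 and continuity, we can choose $\theta\in(0,\theta_*)$ with $\Phi(\theta)-\theta\Phi'(\theta)=-E+\sqrt\eta\,T$. Then

$$2\Phi'(\theta)=\frac2\theta\big(\Phi(\theta)+E-\sqrt\eta\,T\big)\ge(1-2\sqrt\eta)\,\mathcal E_\tau.$$

Combining this with (4.7), (4.8) and $\mathcal E_\tau\ge cT\Lambda$, we obtain for small $\eta$ and large $T$

$$y_j\ge8\epsilon,\qquad\log r^j\ge(1-C\sqrt\eta)\,\mathcal E_\tau.$$

*Step 5: the statistical bound.* Fix a node at level $j$, and let $u$ read its signal coordinate. On the $r^j$ words below this node, the networks compute $f_I(d_w)=y_j1_I(w)$. Take the uniform distribution on these inputs and the absolute loss, and let $S\le r^j/2$.

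With all labels zero and $I$ the set of unsampled words, we get $GE(f_I)\ge y_j/2\ge4\epsilon$. For the minimax statement, choose $I$ uniformly at random and use the labels $f_I(d_w)$. Every learning rule has expected loss at least $y_j/2$ at each unsampled word. Its expected excess risk is therefore at least $2\epsilon$.

For continuous time, take $L$ so large that $\mathcal E_\tau\ge(1-\eta)\mathcal E_0$ and that each $f_I$ is uniformly within $\epsilon/2$ of a member of $\mathcal F_\infty$. Lemmas 4.1 and 4.2 allow this, and both lower bounds still exceed $\epsilon$. $\square$

### 4.4. Proof of Corollary 3.6

Substituting $\sigma=\theta\Lambda$ in (3.2) gives

$$\frac{\mathcal E_0}{T\Lambda}=\min_{0<\sigma\le C_0}\frac2\sigma\Big(\frac ET+\int_0^1\cosh\Big(\sigma\,\frac{\omega+sT}{\Lambda}\Big)ds\Big).$$

The expression in parentheses converges uniformly to $\sinh(\sigma)/\sigma$ in case (a), and to $\cosh\sigma$ in case (b). Both limiting minimizers are less than 2. Theorem 3.5 now gives (a) and (b).

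The upper bound in (c) follows from Theorem 3.5 and Lemma 4.2. For the lower bound, use a tree with $r=\lfloor2^{T/4}\rfloor$ and height $k=\lfloor T/20\rfloor$. Take the inputs $e_0(w)$, and let $U$ delete those with $w\notin I$. Amplify as in Step 2 of the preceding proof for $\lceil T/(2\tau)\rceil$ layers, and then apply the level-raising operation of that step $k$ times. The amplitudes stay above $(1-2\lambda)2^{T/2}8^{-k}$, which exceeds $\max\{8,4\lambda r\}$ for large $T$. Step 5 then applies to $r^k\ge e^{cT^2}$ inputs. $\square$

## 5. Conclusion

A dead zone makes spectrally bounded ResNets learnable independently of their depth and dimensions. For activations of threshold type, formula (3.2) gives the leading term of the log sample complexity in both discrete and continuous time. The same hyperbolic cosine appears as the constant in the contraction inequality and as the growth rate in the extremal networks.

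The results concern the worst case, and the extremal networks have dimension at least the sample size. For a fixed threshold we have determined the order $T^2$, while the leading constant is identified only as $\lambda\to0$. We also do not know whether the factor $S^{o(1)}$ in Theorem 3.7 can be removed.

## Appendix A. Proof of Example 3.3

Let $H$ consist of the $N-1$ nonconstant rows of a Walsh–Hadamard matrix of order $N$, and let $O$ be the all-ones matrix of the same size. Take $R=\lambda\sqrt N$ and, for small $t>0$,

$$A'=\tfrac\lambda2(H+O),\qquad A=A'+t(e^{2\sigma}H+O).$$

Then $\psi(A)-\psi(A')=\frac t2(e^{2\sigma}+1)(H+O)$. The squared singular values of $aH+bO$ are $a^2N$, with multiplicity $N-2$, and $a^2N+b^2N(N-1)$. If $\theta\log\sqrt N=\sigma$ and $N\to\infty$, it follows that $\|aH+bO\|_q/N\to(a^2e^{-2\sigma}+b^2)^{1/2}$. The ratio of norms therefore tends to $\frac12(1+e^{2\sigma})^{1/2}(1+e^{-2\sigma})^{1/2}=\cosh\sigma$. $\square$

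## Appendix B. Proof of Theorem 3.7

The proof combines chaining in the maximum norm, as used by Srebro, Sridharan and Tewari [17], with the halving procedure of Alon, Hanneke, Holzman and Moran [1]. Fix $0<\eta\le1/4$. For a class $\mathcal H$ of vector-valued maps on the unit ball, let

$$\mathfrak a(\mathcal H)=\sup_{S\ge1}\ \sup_{d_1,\dots,d_S}S^{-1/2-\eta}\,\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\xi_ih(d_i)\Big|.$$

We claim that if all the maps in $\mathcal H$ are bounded by $R$, then

$$
\mathfrak a(\psi\circ\mathcal H)\le C\eta^{-2}(R/\lambda)\,\mathfrak a(\mathcal H). \tag{B.1}
$$

Fix a sample and put $\mathfrak a=\mathfrak a(\mathcal H)$. Let $\mathcal C\subset[-\mathfrak a,\mathfrak a]^S$ be the set of all vectors $(h_j(d_i))_{i\le S}$, over all $h\in\mathcal H$ and all coordinates $j$.

*Step 1: splitting a cube.* Let $\mathcal C'\subset\mathcal C$ lie in a cube with center $z$ and side $6\delta$. Say that $\mathcal C'$ shatters an index set $I$ if, for all signs $(s_i)_{i\in I}$, some $f\in\mathcal C'$ satisfies $s_i(f_i-z_i)\ge\delta$ on $I$. Averaging over the signs gives $\#I\le v:=(\mathfrak a/\delta)^{2/(1-2\eta)}$. Suppose that $1\le v\le S$. Then at most $(eS/v)^v$ sets are shattered.

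For a coordinate $i$, consider the two subfamilies on which $\pm(f_i-z_i)\ge\delta$. Their numbers of shattered sets add up to at most that of the whole family. Indeed, neither shatters a set containing $i$, and if both shatter $I$, then the whole family shatters $I$ and $I\cup\{i\}$.

Given $f\in\mathcal C'$, go through the coordinates in order, starting with the family $\mathcal C'$. At coordinate $i$, choose the sign $s_i$ whose subfamily shatters more sets, taking $s_i=1$ in a tie. If $s_i(f_i-z_i)\le-\delta$, reverse $s_i$ and pass to the subfamily of the reversed sign. Each reversal at least halves the number of shattered sets, so there are at most $v\log_2(eS/v)$ reversals. Their positions determine all the final signs, and $s_i(f_i-z_i)>-\delta$ for every $i$. Thus $\mathcal C'$ splits into at most $\exp(2v\log^2(eS/v))$ parts, each contained in a subcube of side $4\delta$.

*Step 2: chaining.* Start from $[-3\mathfrak a,3\mathfrak a]^S$, and split with $\delta_k=(2/3)^k\mathfrak a$ for as long as the corresponding $v_k$ is at most $S$. The $v_k$ grow geometrically, with ratio between 2 and 6. So generation $k+1$ has at most $\exp(Cv_k\log^2(eS/v_k))$ parts.

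Let $f^{(k)}$ be the point nearest the origin in the cube of generation $k$ assigned to $f$. Then $f^{(0)}=0$ and $|f_i^{(k)}|\le|f_i|$. Hence all the vectors $\psi(f^{(k)})$ are supported on the $m(f)$ coordinates where $|f_i|>\lambda$. The increment $\psi(f^{(k+1)})-\psi(f^{(k)})$ has norm at most $6\delta_k\sqrt{m(f)}$. In the last generation, the remaining error is at most $6\mathfrak aS^{\eta-1/2}$ on each of these coordinates.

Apply Massart's lemma to the normalized increments of each generation and their negatives. This gives a random variable $Y$ such that $|\langle\xi,\psi(f)\rangle|\le Y\sqrt{m(f)}$ for all $f\in\mathcal C$, and

$$\mathbb EY\le C\mathfrak aS^\eta+C\mathfrak a\sum_{k:\,v_k\le S}v_k^\eta\log(eS/v_k)\le C\eta^{-2}\mathfrak aS^\eta.$$

For a single $h\in\mathcal H$, the numbers $m(f)$ of its coordinates sum to at most $SR^2/\lambda^2$. Summing squares over the coordinates proves (B.1).

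*Step 3: the recursion.* Let $\mathfrak a_l$ be the value of $\mathfrak a$ for the class of maps $d\mapsto x^l$. The identity map has $\mathfrak a\le1$. Multiplication by matrices of norm at most one does not increase $\mathfrak a$, and a bias adds at most one. By (B.1) and (4.2),

$$\mathfrak a_0\le C\eta^{-2}/\lambda,\qquad\mathfrak a_{l+1}+1\le\big(1+C\tau\eta^{-2}e^T/\lambda\big)(\mathfrak a_l+1).$$

Hence $\Delta_L(S)\le2\exp(K'\eta^{-2})S^{\eta-1/2}$, with $K'$ depending only on $T$ and $\lambda$. Take $\eta=\frac14(\log3S)^{-1/3}$. Lemma 4.1 extends the bound to $L=\infty$. $\square$

## References

[1] N. Alon, S. Hanneke, R. Holzman and S. Moran, *A theory of PAC learnability of partial concept classes*, FOCS, 2021.

[2] P. L. Bartlett, D. J. Foster and M. Telgarsky, *Spectrally-normalized margin bounds for neural networks*, NeurIPS, 2017.

[3] L. Bleistein and A. Guilloux, *On the generalization capacities of neural controlled differential equations*, ICML Workshop on New Frontiers in Learning, Control, and Dynamical Systems, 2023.

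[4] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[5] R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud, *Neural ordinary differential equations*, NeurIPS, 2018.

[6] W. E, *A proposal on machine learning via dynamical systems*, Commun. Math. Stat., 5 (2017), 1–11.

[7] W. E, C. Ma and Q. Wang, *Rademacher complexity and the generalization error of residual networks*, Commun. Math. Sci., 18 (2020), 1755–1774.

[8] N. Golowich, A. Rakhlin and O. Shamir, *Size-independent sample complexity of neural networks*, COLT, 2018.

[9] E. Haber and L. Ruthotto, *Stable architectures for deep neural networks*, Inverse Problems, 34 (2017), 014004.

[10] J. Hanson and M. Raginsky, *Rademacher complexity of neural ODEs via Chen–Fliess series*, L4DC, 2024.

[11] J. Huang, M. Sun and C. Wu, *On compatible generalization bounds of deep residual networks from a dynamical system perspective*, arXiv:2602.20921, 2026.

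[12] R. Magen and O. Shamir, *Initialization-dependent sample complexity of linear predictors and neural networks*, arXiv:2305.16475, 2023.

[13] P. Marion, *Generalization bounds for neural ordinary differential equations and deep residual networks*, NeurIPS, 2023.

[14] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*, Cambridge University Press, 2014.

[15] O. Shamir, *A sample complexity bound for deep neural networks with Frobenius and operator norm constraints*, arXiv:2612.08890, 2026.

[16] A. Shultzman, E. Azar, M. R. D. Rodrigues and Y. C. Eldar, *Generalization and estimation error bounds for model-based neural networks*, ICLR, 2023.

[17] N. Srebro, K. Sridharan and A. Tewari, *Smoothness, low noise and fast rates*, NeurIPS, 2010.

[18] G. Vardi, O. Shamir and N. Srebro, *The sample complexity of one-hidden-layer neural networks*, arXiv:2202.06233, 2022.

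[19] T. Zhang, *Covering number bounds of certain regularized linear function classes*, J. Mach. Learn. Res., 2 (2002), 527–550.
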